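# How Much Is One More Local Update Worth? The Minimax Generalization Error of Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates in federated learning (FL) are usually viewed as a way to save communication, at some cost in accuracy when the data are heterogeneous. We show that they can be a statistical resource, and we determine their value over all algorithms. We consider over-parameterized linear regression in which the clients share a feature distribution with eigenvalues $j^{-a}$ but have different ground truths. With $n$ samples per client and round, $N$ samples in total, noise level $\sigma$ and heterogeneity level $\tau$, the minimax excess test error with $K$ local gradient steps is

$$
\left(\frac{\sigma^2+\tau^2\,n^{-a(1-\beta^{K-1})}}{N}\right)^{\beta},\qquad \beta=\frac a{a+1},
$$

up to constants that depend only on $a$. At low noise, every additional local step therefore improves the exponent of $n$. Moreover, $\Theta(\log\log n)$ steps are necessary and sufficient to match a learner that holds every client's raw dataset. Federated averaging with locally interpolating clients attains this last limit. With many clients, it outperforms every centralized learner that discards client identities by a polynomial factor.

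## 1 Introduction

In federated averaging (FedAvg) [2], each client trains on its own data for $K$ steps before the server averages the models. Local steps sometimes improve test accuracy [3]. Under heterogeneity, however, they pull each client toward its own optimum, and many algorithms are designed to remove this drift [4].

Ju, Yang, Liu, Liang and Shroff [1] asked how local updates and heterogeneity together affect generalization. For isotropic Gaussian features, they computed the error of FedAvg for $K=1$, $K<\infty$ and $K=\infty$. Their formulas contain a hint. With balanced data, heterogeneity acts like label noise when $K=1$, but it disappears when $K=\infty$ and each client has more samples than parameters. These formulas describe one algorithm, so they leave a more basic question open:

> **(Q)** What is the best generalization error that *any* algorithm can achieve with $K$ local updates, when each client has far fewer samples than parameters?

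We answer (Q) for the heterogeneous, non-stationary model of [1], with a decaying spectrum in place of the isotropic one. Our contributions are as follows.

- We determine the minimax error for every $K$, with constants uniform in $K$ (Theorem 2). The lower bound allows unlimited communication and computation.
- We show that, with many clients, pooling the raw data without client identities is no better than $K=1$ (Theorem 1).
- We show that standard FedAvg reduces the effective heterogeneity from $\tau^2$ to order $\tau^2/K$, and no further (Proposition 1). When its clients train to interpolation, it is minimax optimal among all estimators (Theorem 3).

Section 2 discusses earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 proves the main theorem, and Section 6 concludes. The supplemental material contains all remaining proofs.

## 2 Related Work

**1) Federated Optimization:** Minimax rates with intermittent communication are known under bounded gradient variance [5]. Patel et al. [6] give nearly tight rates for local SGD under second-order heterogeneity. Novoselov et al. [7] treat multiplicative noise when all samples share a minimizer. In these results, local steps can improve the optimization term, but the statistical term is that of minibatch SGD. We show that the statistical term itself depends on $K$ when the clients have different minimizers.

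**2) Generalization Performance of FL:** The closest work is [1]. Su et al. [11] analyze FedAvg for kernel regression, with statistical bounds that worsen as local steps are added. Chen et al. [12] give minimax rates for personalized models, and Collins et al. [13] show that local updates help to learn shared representations. The bias caused by unequal Hessians is studied in [8, 9], while [10] observes that client drifts can cancel on average. These works do not give a minimax error as a function of $K$.

**3) Benign Overfitting and Analytical Tools:** Without heterogeneity, our rate is the classical one [14]. Our upper bound uses the local model as a learned control variate, an idea from Monte Carlo integration [15]. The step-by-step recursion in our lower bound is similar in spirit to the state evolution bounds of [16], but it is non-asymptotic and rests on Hardy's inequality. Our analysis of FedAvg uses the surrogate view of [8], leave-one-out arguments from benign overfitting [17], and the bias–variance decomposition of averaged SGD [18]. Theorem 1 uses Wyner's soft-covering idea [21].

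## 3 System Model

### 3.1 The Ground-Truth Model, Heterogeneity, and Non-stationarity

There are $m$ clients and $T$ rounds. In round $t$, client $i$ receives $n$ fresh independent samples

$$
y=x^\top w_{(i),t}+\epsilon,\qquad w_{(i),t}=w^*-\gamma_{(i),t}\in\mathbb R^p .
$$

Let $N=mnT$. Fix $a>1$, and let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_j=j^{-a}$.

**Assumption 1.** The features are $x=\sqrt\omega\,\Sigma^{1/2}z$, where $z\sim\mathcal N(0,I_p)$. The scale $\omega\in[\frac12,2]$ has mean one and the same law for all samples. The noise is centered Gaussian with variance at most $\sigma^2$, and $\omega,z,\epsilon$ are independent. For every $t$,

$$
\|w^*\|\le1,\qquad \sum_{i}\gamma_{(i),t}=0,\qquad \frac1m\sum_{i}\|\gamma_{(i),t}\|^2\le\tau^2 .
$$

The case $\omega\equiv1$ gives Gaussian features. As in [1], $\gamma_{(i),t}$ may change between rounds, for example because new devices participate.

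**Assumption 2.** The number $m$ is even, $p\ge2N$, $0\le\sigma\le1$ and $m^{-a/2}\le\tau\le1$. Also, $n\ge C_0$ and $T\ge C_0\log(mn)$ for a sufficiently large $C_0=C_0(a)$.

Both assumptions hold throughout.

### 3.2 Federated Learning Process

A **$K$-step algorithm** splits each local dataset into at most $K$ disjoint batches, with sizes $n_1,n_2,\ldots\ge3$ fixed in advance. In step $k$, each client evaluates the gradient of the squared loss on its $k$-th batch at a point of its choice. This point may depend on a random seed and on all gradients that any client computed in earlier steps or rounds. The output is any function of the seed and the gradients. The algorithm knows $\Sigma$, $\sigma$ and $\tau$.

A **pooled estimator** sees the $mn$ raw samples of each round, but not which client owns which sample. Examples are ridge regression, minimum-norm interpolation, and parallel SGD with any server optimizer.

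**Standard FedAvg** uses the local procedures of [1].

- For finite $K$ dividing $n$, each client takes $K$ SGD steps on disjoint batches of size $n/K$, with step size $\alpha=1/(7\operatorname{tr}\Sigma)$.
- For $K=\infty$, each client returns the interpolator of its data that is closest to the broadcast model.

Starting from $\hat w_0=0$, the server adds $\eta$ times the average client displacement to its model. It outputs the average of $\hat w_t$ over $T/2<t\le T$.

### 3.3 Generalization Performance Metric

The risk of $\hat w$ is $\mathbb E\|\hat w-w^*\|_\Sigma^2$, where $\|e\|_\Sigma^2=e^\top\Sigma e$. This is the excess test error on the mixture of the clients' distributions. Worst cases are taken over Assumption 1.

We write $\mathcal R_K$ for the minimax risk of $K$-step algorithms, and $\mathcal R_{\rm pool}$ for that of pooled estimators. We write $\mathcal R_\infty$ for the minimax risk of all estimators that see the raw data and the client identities.

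### 3.4 Extra Notations

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $a$. Define

$$
\beta=\frac a{a+1},\qquad \rho_K=a\,(1-\beta^{K-1}),\qquad \Phi(v)=\Big(\frac vN\Big)^{\beta}.
$$

Thus $\Phi(v)$ is the classical rate for $N$ homogeneous samples with noise variance $v$. Note that $\tau^2n^{-a}\ge(mn)^{-a}\ge N^{-a}$, and that $\Phi(v)\le v$ for $v\ge N^{-a}$.

## 4 Main Results

### 4.1 The $K=1$ Case

**Theorem 1.** *We have $\mathcal R_1\asymp\Phi(\sigma^2+\tau^2)$. If $\sigma>0$ and $m\ge(\tau/\sigma)^8$, then also*

$$
\mathcal R_{\rm pool}\asymp\Phi(\sigma^2+\tau^2).
$$

*The lower bound on $\mathcal R_{\rm pool}$ holds even for Gaussian features and stationary clients.*

The proof is in Appendix B.

**Insight 1) Without local updates, heterogeneity is as harmful as label noise.** Uploading all samples does not help if their ownership is lost. The same barrier applies to any drift-correction method whose output is the pooled empirical risk minimizer.

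### 4.2 The General $K<\infty$ Case

**Theorem 2.** *For every $K\ge1$,*

$$
\mathcal R_K\asymp\Phi\big(\sigma^2+\tau^2n^{-\rho_K}\big).
$$

*The upper bound is attained by a preconditioned form of FedAvg in which each client sends one vector per round.*

The proof is in Section 5. For example, $a=2$, $\sigma=0$ and $\tau=1$ give the following orders.

| $K$ | $1$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|
| $N^{2/3}\,\mathcal R_K$ | $1$ | $n^{-4/9}$ | $n^{-20/27}$ | $n^{-4/3}$ |

**Insight 2) Client drift reduces variance.** A stochastic gradient is noisy in proportion to the client's residual at the query point. A client that moves toward its own ground truth shrinks this residual, so its next gradient is more informative. The drifts themselves cancel in the average.

**Insight 3) About $\log\log n$ local steps are necessary and sufficient.** If $\sigma^2\le\tau^2n^{-a}$, then Theorem 2 and Theorem 3 below give $\mathcal R_K/\mathcal R_\infty\asymp n^{a\beta^K}$. This ratio is bounded exactly when

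$$
K\ge\frac{\log\log n}{\log(1+1/a)}-O(1).
$$

If $\sigma^2=\tau^2n^{-s}$ with $0<s<a$, the gains stop at the first $K$ with $\rho_K\ge s$. If $\sigma\ge\tau$, no algorithm gains more than a constant factor from local updates.

Standard FedAvg does not know $\Sigma$. It benefits from the same mechanism, but more slowly.

**Proposition 1.** *Let $K$ divide $n$, and let $T\ge(mn)^{C_0}$. With the best server step size, the worst-case risk of standard FedAvg is $\asymp\Phi(\sigma^2+\tau^2/K)$.*

### 4.3 The $K=\infty$ Case (Convergence in Local Update)

**Theorem 3.** *We have*

$$
\mathcal R_\infty\asymp\Phi\big(\sigma^2+\tau^2n^{-a}\big),
$$

*and the lower bound holds for Gaussian features. If $T\ge(mn)^{C_0}$, standard FedAvg with $K=\infty$ and a suitable server step size attains this rate.*

Proposition 1 and Theorem 3 are proved in Appendix C.

**Insight 4) Local overfitting is optimal, and it can beat all pooled training.** Every client interpolates its noisy labels, yet the global model is minimax optimal. Take $\tau=1$, $\sigma^2=n^{-a}$, $m=2\lceil n^{4a}\rceil$ and $T=\lceil(mn)^{C_0}\rceil$. The worst-case risk of every pooled estimator then exceeds that of FedAvg by a factor of at least $cn^{a\beta}$. This is a fixed positive power of $N$.

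## 5 Proof of Theorem 2

We work in the whitened coordinates $\theta=\Sigma^{1/2}w$, where the risk is Euclidean. Suppose that a client queries the point $\nu$ on a batch of size $b$, and let $u=\theta_{(i),t}-\nu$ be its residual. The negative gradient in these coordinates is

$$
g=\frac1b\sum_{s=1}^b\big(\omega_sz_sz_s^\top u+\sqrt{\omega_s}\,z_s\epsilon_s\big).
$$

Since $\mathbb E\omega^2\le2$,

$$
\mathbb Eg=u,\qquad \operatorname{Var}(g_j)\le\frac{6(\sigma^2+\|u\|^2)}b. \tag{1}
$$

Both bounds use the scales $\delta_k=n^{1-\beta^{k-1}}\in[1,n]$, which satisfy

$$
\delta_1=1,\qquad \delta_k^a=n^{\rho_k},\qquad \delta_{k+1}^{a+1}=n\,\delta_k^a. \tag{2}
$$

### 5.1 Upper Bound

Let $v=\sigma^2+\tau^2n^{-\rho_K}$. We may assume that $K\le1+\lceil\log\log n/\log(1/\beta)\rceil$, because this value of $K$ already gives $n^{-\rho_K}\le e^an^{-a}$.

**Local updates.** Let $\iota=2^{-a-1}/6$. For $k<K$, set

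$$
n_k=\lfloor2^{k-K-1}n\rfloor,\qquad d_k=\lfloor\iota\,n_k\delta_{k+1}/n\rfloor .
$$

Since $n\ge C_0$, we have $n_k\ge\max\{3,2^{k-K-2}n\}$. The last batch takes the remaining $n_K\ge n/2$ samples.

Let $\Pi_d$ project onto the first $d$ coordinates. Starting from the broadcast $\nu_1$, the client computes $\nu_{k+1}=\nu_k+\Pi_{d_k}g_k$ for $k<K$, and returns $\nu_K+g_K$.

Condition on $\nu_1$. Let $D=\|\theta^*-\nu_1\|^2$, let $\gamma$ be the client's heterogeneity vector, and let $V_k=\mathbb E\|u_k\|^2$. Then $V_1\le2D+2\|\gamma\|^2$. Since $d_k$ is nondecreasing, $u_{k+1}$ agrees with $u_1$ beyond coordinate $d_k$. Hence (1) gives

$$
V_{k+1}\le2D+2\|\gamma\|^2(d_k+1)^{-a}+\frac{6d_k}{n_k}(\sigma^2+V_k).
$$

Our choices ensure that

$$
(d_k+1)^{-a}\le(8/\iota)^a\,2^{a(K-k-1)}\delta_{k+1}^{-a},\qquad \frac{6d_k}{n_k}\le2^{-a-1}\frac{\delta_{k+1}}n\le\frac14 .
$$

By (2) and induction,

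$$
V_k\le4D+\sigma^2+4(8/\iota)^a\,\|\gamma\|^2\,2^{a(K-k)}\delta_k^{-a}.
$$

The returned vector is unbiased for $\theta_{(i),t}$. Therefore the average $\bar\theta$ over the clients satisfies, for some $C_1\ge1$,

$$
\mathbb E\bar\theta=\theta^*,\qquad \operatorname{Var}(\bar\theta_j)\le\frac{C_1(v+D)}{mn}. \tag{3}
$$

**Server updates.** The server starts at zero. After each of the first $\lfloor T/2\rfloor$ rounds, it broadcasts $\Pi_d\bar\theta$ with $d=\lfloor mn/(2C_1)\rfloor$. By (3), the squared errors $D_t$ of these broadcasts obey

$$
\mathbb ED_t\le C(mn)^{-a}+\tfrac12(v+\mathbb ED_{t-1}),\qquad D_0\le1.
$$

As $v\ge(mn)^{-a}$ and $T\ge C_0\log(mn)$, this phase ends with $\mathbb ED_t\le Cv$.

The server then keeps its broadcast fixed. It averages $\bar\theta$ over the remaining rounds and keeps the first $d_*=\lceil(N/v)^{1/(a+1)}\rceil$ coordinates. By (3), the risk is at most $d_*^{-a}+Cd_*v/N\le C\Phi(v)$.

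### 5.2 Lower Bound

If $\sigma^2\ge\tau^2n^{-\rho_K}$, the bound follows from (7) in Appendix A. Otherwise, we take noiseless labels. We first show that a gradient is informative only if the query is close to the client's ground truth. We then bound how quickly a client can get close.

Let $\mathsf C(r)$ be the law with density $r^{-1}\cos^2(\pi s/2r)$ on $[-r,r]$. This density is $C^1$ on $\mathbb R$, and its Fisher information is $\pi^2/r^2$. Choose $\log\omega$ to have the law $\mathsf C(1/4)$, shifted so that $\mathbb E\omega=1$. The shift is at most $1/4$ in absolute value, so $\omega\in[\frac12,2]$.

**Lemma 1.** *For $b\ge3$ and $u\ne0$, the noiseless gradient $g$ is a function of an observation whose density $f_u$ is $C^1$ in $u$. The score has mean zero, and the Fisher information matrix is at most $Cb\,\|u\|^{-2}I_p$.*

*Proof.* Let $\hat u=u/\|u\|$, $t_s=z_s^\top\hat u$, $\chi=\|t\|$ and $L=b^{-1}\sum_s\log\omega_s$. Let $S=(\hat t,\hat\omega)=(t/\chi,\ e^{-L}\omega)$, whose law does not depend on $u$. Define

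$$
B=\Big(\sum_s\hat\omega_s^2\hat t_s^2\Big)^{1/2},\qquad A=\frac1B\sum_s\hat\omega_s\hat t_s^2\in[\tfrac14,1].
$$

Splitting each $z_s$ along $\hat u$ and its orthogonal complement gives

$$
bg=Be^{\ell}Y,\qquad \ell=\log\|u\|+L+\log\chi,\qquad Y=A\chi\hat u+G,
$$

where $G\sim\mathcal N(0,I-\hat u\hat u^\top)$ is independent of $(t,\omega)$. We take $(S,\ell,Y)$ as the observation.

Given $S$, the variables $\chi,L,G$ are independent, and $L$ has a compactly supported $C^1$ density $h$. Its score $\psi=(h'/h)(L)$ is the sum of the scores of the $\log\omega_s$. Hence $\mathbb E\psi=0$ and $\mathbb E\psi^2=16\pi^2b$.

Writing $\chi=Y^\top\hat u/A$, the density of $(\ell,Y)$ given $S$ is, on $\{\chi>0\}$,

$$
f_u=c_S\;h(\ell-\log\|u\|-\log\chi)\;\chi^{b-1}e^{-(1-A^2)\chi^2/2}\,e^{-\|Y\|^2/2}.
$$

For fixed $(S,\ell)$, this vanishes unless $Y^\top u$ lies in a compact subset of $(0,\infty)$. It therefore extends to a $C^1$ function of $u\in\mathbb R^p$. Since $\nabla_u\chi=G/(A\|u\|)$,

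$$
\|u\|\,\nabla_u\log f_u=-\psi\,\hat u+\frac GA\Big[\frac{b-1-\psi}\chi-(1-A^2)\chi\Big].
$$

This has mean zero. As $\mathbb E\chi^2=b$ and $\mathbb E\chi^{-2}=1/(b-2)$, its second-moment matrix is at most $CbI$. ∎

Lemma 1 requires us to control $\mathbb E\|u\|^{-2}$. A lower bound on $\mathbb E\|u\|^2$ would not suffice, because a few lucky clients could supply most of the information. The following form of Hardy's inequality gives the required control.

**Lemma 2.** *Let $d\ge3$. Suppose that $(\xi,O)$ has a joint density $f$ that is $C^1$ and compactly supported in $\xi\in\mathbb R^d$. Then every $\hat\xi=\hat\xi(O)$ satisfies*

$$
\mathbb E\|\xi-\hat\xi\|^{-2}\le(d-2)^{-2}\,\mathbb E\|\nabla_\xi\log f\|^2 .
$$

*Proof.* Fix $O$, and let $H=\int f\,\|\xi-\hat\xi\|^{-2}d\xi<\infty$. The field $(\xi-\hat\xi)/\|\xi-\hat\xi\|^2$ has divergence $(d-2)/\|\xi-\hat\xi\|^2$. Integration by parts and Cauchy–Schwarz give $(d-2)H\le\big(H\int\|\nabla f\|^2/f\big)^{1/2}$. Solve for $H$ and integrate over $O$. ∎

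**A prior with one scale per step.** Let $d_k=\lceil M\delta_k\rceil$, with a constant $M\ge3$ chosen below. Pair up the clients. The two clients of a pair receive $\Sigma^{1/2}\gamma=\pm\phi$, where $\phi$ is drawn independently for each pair and round, and independently of $\theta^*$.

The coordinates of $\phi$ are independent. They vanish for $j>d_K$, and otherwise

$$
\phi_j\sim\mathsf C(r_j),\qquad r_j^2=\tau^2\sum_{k\le K:\ d_k\ge j}2^{k-K-1}d_k^{-a-1}.
$$

Then $\|\gamma\|^2\le\sum_jj^ar_j^2\le\tau^2$, so Assumption 1 holds. Given the past, $\phi$ always has a density. Hence all residuals are nonzero almost surely.

**The recursion.** Fix a pair and a round. Let $I_k$ be the largest value of $\mathbb E\|u_l\|^{-2}$ over the two clients and the steps $l\le k$, and let $I_0=0$.

For $l\le k$, apply Lemma 2 to $\xi=(\phi_1,\dots,\phi_{d_k})$. Let $O$ consist of $\theta^*$, the seed, all other heterogeneity coordinates, and all observations of Lemma 1 made before step $l$ of this round. The query is a function of $O$, so $\|u_l\|\ge\|\xi-\hat\xi(O)\|$ for some $\hat\xi$.

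The vector $\xi$ enters the joint density only through its prior and the factors $f_u$ of this pair's earlier steps. The corresponding scores are martingale differences. Each client's batch sizes sum to at most $n$, so Lemma 1 gives

$$
\mathbb E\|\nabla_\xi\log f\|^2\le d_k\Big(\frac{\pi^22^{K-k+1}d_k^{a+1}}{\tau^2}+CnI_{k-1}\Big).
$$

Since $d_k-2\ge d_k/3$, Lemma 2 yields

$$
I_k\le C_2\Big(\frac{2^{K-k}d_k^a}{\tau^2}+\frac{nI_{k-1}}{d_k}\Big), \tag{4}
$$

where $C_2$ does not depend on $M$. Take $M=\max\{3,4C_2\}$. Then (2), (4) and induction give

$$
I_k\le2C_2(2M)^a\,2^{K-k}\,\delta_k^a/\tau^2,\qquad\text{and so}\qquad I_K\le Cn^{\rho_K}/\tau^2. \tag{5}
$$

**Information about the target.** The bound (5) holds for every prior on $\theta^*$. After the last round, reveal all the vectors $\phi$ and all observations to the estimator. The score for $\theta_j^*$ is a sum of martingale differences, one per gradient. By Lemma 1 and (5), its second moment is at most $CNn^{\rho_K}/\tau^2$. Lemma 3 of Appendix A, with $v=\tau^2n^{-\rho_K}$, now gives $\mathcal R_K\ge c\,\Phi(\tau^2n^{-\rho_K})$. ∎

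## 6 Conclusion

We have determined the minimax generalization error of heterogeneous federated regression for every number of local steps. Heterogeneity costs only as much as the part of it that a client cannot learn locally. Each local step shrinks that part at a rate that no algorithm can improve.

The results have a definite scope. The clients share a feature distribution, and the gains require heterogeneity to dominate the label noise. The lower bounds in Theorems 2 and 3 use ground truths that change between rounds. The lower bound in Theorem 2 also uses a non-constant scale $\omega$ and one gradient per batch. Whether it holds for exactly Gaussian features, or when batches are reused, remains open.

# Supplemental Material

## A Useful Lemmas

**Lemma 3.** *Let $N^{-a}\le v\le2$, $d=\lceil(N/v)^{1/(a+1)}\rceil$ and $J=\{2,4,\dots,2d\}$. For $j\in J$, draw $\theta_j^*\sim\mathsf C(r)$ independently with $r^2=(2d)^{-a}/d$, and set the other coordinates to zero. Suppose that the likelihood is $C^1$ in $\theta^*_J$ with centered score. If the prior-averaged Fisher information about each $\theta_j^*$, $j\in J$, is at most $CN/v$, then every estimator has Bayes risk at least $c\,\Phi(v)$.*

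*Proof.* The prior is admissible, because $2d\le p$ and $\|w^*\|^2\le dr^2(2d)^a=1$. The van Trees inequality [19] states that the Bayes squared error for a scalar parameter is at least $1/(F+F_0)$. Here $F$ is the averaged Fisher information of the data and $F_0$ is that of the prior. Apply it to each $j\in J$, with the other coordinates revealed. The risk is at least $d/(CN/v+\pi^22^ad^{a+1})\ge c\,\Phi(v)$. ∎

**Lemma 4.** *Let $\omega\equiv1$, and write the labels as $y=Z_J^\top\theta_J^*+\xi$. Here $Z_J$ holds the whitened features on $J$, and $W$ holds the other features. Suppose that $(\xi,W)$ is independent of $(Z_J,\theta^*)$ and that $\xi$ has a $C^1$ density $f(\cdot\mid W)$. Then the Fisher information about each $\theta_j^*$, $j\in J$, is*

$$
\mathcal I(\xi)=\mathbb E\|\nabla\log f(\xi\mid W)\|^2. \tag{6}
$$

*Proof.* The score is the inner product of $-\nabla\log f(\xi\mid W)$ with an independent standard Gaussian vector, namely row $j$ of $Z_J$. ∎

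Taking $\gamma_{(i),t}=0$ and noise variance $\sigma^2$ gives $\mathcal I(\xi)=N/\sigma^2$. Hence

$$
\mathcal R_\infty\ge c\,\Phi(\sigma^2)\qquad\text{whenever }\sigma^2\ge N^{-a}. \tag{7}
$$

This bound applies to every class of algorithms that we consider.

## B Proof of Theorem 1

The claim about $\mathcal R_1$ is Theorem 2 with $K=1$. For $K=1$, the algorithm of Section 5.1 uses only the average gradient of each round, so it is a pooled estimator. It remains to bound $\mathcal R_{\rm pool}$ from below. By (7), we may assume that $\tau>\sigma$.

**The clients.** Take $\omega\equiv1$ and noise variance $\sigma^2$. Let

$$
s^2=\frac{\tau^2}{9\cdot5^a},\qquad S=\frac{s^2}{\sigma^2}\le m^{1/4},\qquad L=\lfloor\sqrt m\rfloor .
$$

Split the $m/2$ pairs of clients as evenly as possible into $L$ groups, with proportions $q_l\le2/L$. In every round, a pair in group $l$ has $\Sigma^{1/2}\gamma=\pm\phi_l$, where $\phi_l$ is supported on the coordinates $\{1,3,5\}$.

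For $z\sim\mathcal N(0,I_3)$ and $v>0$, define

$$
P_v=\sum_l\frac{q_l}2\big[\mathcal N(z^\top\phi_l,v)+\mathcal N(-z^\top\phi_l,v)\big],\qquad \Gamma_v=\mathcal N(0,v+s^2\|z\|^2).
$$

Draw the $\phi_l$ independently from $\mathcal N(0,s^2I_3)$. By convexity and symmetry, $\mathrm{KL}(P_v\|\Gamma_v)$ is at most the $\chi^2$-divergence of $\sum_lq_l\,\mathcal N(z^\top\phi_l,v)$ from $\Gamma_v$. A Gaussian integral shows that the mean of this divergence over the $\phi_l$ is $\sum_lq_l^2\,s^2\|z\|^2/v$. By Markov's inequality, we can fix the $\phi_l$ so that

$$
\mathbb E_z\mathrm{KL}(P_{\sigma^2/2}\|\Gamma_{\sigma^2/2})\le\frac{36S}L,\qquad \sum_lq_l\|\phi_l\|^2\le9s^2. \tag{8}
$$

The second bound gives $\frac1m\sum_i\|\gamma_{(i),t}\|^2\le\tau^2$.

**One round.** A pooled estimator sees the $mn$ samples in a uniformly random order. Let $\xi^{(v)}\in\mathbb R^{mn}$ be this round's part of the vector $\xi$ in Lemma 4, with label noise of variance $v$. All entropies and divergences below are conditional on the features.

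Each coordinate of $\xi^{(v)}$ has the law $P_v$, but the coordinates are dependent. The sequence of signed group labels is an i.i.d. sequence conditioned on having exactly its expected counts. That event has probability at least $(mn+1)^{-2L}$ [20, Theorem 11.1.4]. So the joint density is at most $(mn+1)^{2L}$ times the product of its marginals.

Let $D(v)$ be the KL divergence of the law of $\xi^{(v)}$ from the product of the laws $\Gamma_v$. By (8),

$$
D(\sigma^2/2)\le2L\log(mn+1)+36\,mnS/L. \tag{9}
$$

The differential entropy of $\xi^{(v)}$ is $h(v)=H(v)-D(v)$, where

$$
H(v)=\frac{mn}2\,\mathbb E_z\left[\log2\pi(v+s^2\|z\|^2)+\frac{v+\sum_lq_l(z^\top\phi_l)^2}{v+s^2\|z\|^2}\right].
$$

Since $\mathbb E\|z\|^{-2}=1$ in dimension three, $H'(v)\le mn/s^2$.

De Bruijn's identity [20] states that $h'(v)=\mathcal I(\xi^{(v)})/2$. Also, Fisher information does not increase when independent noise is added. Using $D(\sigma^2)\ge0$ and (9), we obtain

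$$
\mathcal I(\xi^{(\sigma^2)})\le\frac4{\sigma^2}\big[h(\sigma^2)-h(\sigma^2/2)\big]\le\frac{mn}{s^2}\Big(2+\frac{8SL\log(mn+1)}{mn}+\frac{144S^2}L\Big).
$$

The last factor is bounded, because $SL\le m^{3/4}$ and $S^2\le2L$. The rounds are independent, so the total information is at most $CN/\tau^2$. Lemmas 3 and 4 give $\mathcal R_{\rm pool}\ge c\,\Phi(\tau^2)$. ∎

## C Proofs of Proposition 1 and Theorem 3

### C.1 The Order of $\mathcal R_\infty$

The upper bound follows from Theorem 2 by letting $K\to\infty$. For the lower bound, by (7), it suffices to show that $\mathcal R_\infty\ge c\,\Phi(\tau^2n^{-a})$.

Take $\omega\equiv1$ and noiseless labels. For each pair and round, independently set $\Sigma^{1/2}\gamma=\pm\phi$. The vector $\phi$ has independent $\mathsf C(r)$ entries on $\{1,3,\dots,8n+1\}$ and is zero elsewhere. We take $r^2=\tau^2(8n+1)^{-a}/(4n+1)$, so that $\|\gamma\|\le\tau$.

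The pair contributes $\xi=W^\top\phi$ in Lemma 4. Here $W$ is an observed $(4n+1)\times2n$ standard Gaussian matrix, obtained by flipping the sign of one client's features. Shifting $\phi$ by $W(W^\top W)^{-1}h$ shifts $\xi$ by $h$. Hence the score of $\xi$ is the conditional mean of $(W^\top W)^{-1}W^\top$ times the score of $\phi$. Jensen's inequality and the inverse Wishart mean give

$$
\mathcal I(\xi)\le\frac{\pi^2}{r^2}\,\mathbb E\operatorname{tr}(W^\top W)^{-1}=\frac{\pi^2}{r^2}.
$$

Summing over the $mT/2$ pairs gives at most $CNn^a/\tau^2$, and Lemma 3 applies. ∎

### C.2 One Local Update of Standard FedAvg

Let $\kappa=1/K$ for finite $K$, and $\kappa=n^{-a}$ for $K=\infty$. Let $\mu_j=\min\{1,\lambda_j/\kappa\}$.

**Lemma 5.** *Given $e=w_{(i),t}-\hat w_{t-1}$, the client's displacement $U$ has mean $Qe$. The matrix $Q=\operatorname{diag}(q_j)$ is common to all clients and rounds, and $c\mu_j\le q_j\le1$. Moreover,*

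$$
\operatorname{Var}(U_j)\le\frac{C\lambda_j}{\kappa^2}\left[\frac{\sigma^2+\kappa\sum_l\mu_le_l^2}n+\kappa\mu_je_j^2\right].
$$

*Proof for $K<\infty$.* The local errors satisfy $e^{(0)}=e$ and

$$
e^{(k)}=(I-\alpha\Sigma)e^{(k-1)}-\alpha\Sigma^{1/2}(g_k-u_k),\qquad u_k=\Sigma^{1/2}e^{(k-1)}.
$$

Thus $q_j=1-(1-\alpha\lambda_j)^K\in[c\mu_j,\mu_j]$, and

$$
\operatorname{Var}(U_j)=\alpha^2\lambda_j\sum_{k=1}^K(1-\alpha\lambda_j)^{2(K-k)}\,\mathbb E(g_{k,j}-u_{k,j})^2. \tag{10}
$$

By (1) and the choice of $\alpha$,

$$
\mathbb E\|e^{(k)}\|^2\le\mathbb E\|e^{(k-1)}\|^2-\alpha\,\mathbb E\|u_k\|^2+\alpha\sigma^2 .
$$

Sum over $k$ and use $\mathbb E\|e^{(K)}\|^2\ge\|(I-Q)e\|^2$. This gives $\sum_k\mathbb E\|u_k\|^2\le2e^\top Qe/\alpha+K\sigma^2$. Inserting this bound and (1), with $b=n/K$, into (10) proves the claim.

*Proof for $K=\infty$.* Dividing a sample by $\sqrt\omega$ does not change the interpolation constraints. We may therefore assume Gaussian features, with independent centered noise of variance at most $2\sigma^2$.

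Write row $j$ of the $p\times n$ feature matrix $X$ as $\sqrt{\lambda_j}\,z_j^\top$, and let $X_{-j}$ be $X$ with this row set to zero. Define

$$
A_j=X_{-j}^\top X_{-j},\qquad t_j=z_j^\top A_j^{-1}z_j,\qquad y'=X_{-j}^\top e+\epsilon .
$$

Since $U=X(X^\top X)^{-1}(X^\top e+\epsilon)$, the Sherman–Morrison formula gives

$$
U_j=\frac{\lambda_jt_j}{1+\lambda_jt_j}\,e_j+\frac{\sqrt{\lambda_j}\,z_j^\top A_j^{-1}y'}{1+\lambda_jt_j}. \tag{11}
$$

We have $A_j\succeq\lambda_{2n+1}GG^\top$ for an $n\times2n$ standard Gaussian matrix $G$. For $x\ge1$, Proposition 10.4 of [22] gives $\Pr(\|G^\dagger\|\ge4x/\sqrt n)\le x^{-(n+1)}$. Hence $\mathbb E\|A_j^{-1}\|^4\le C(n\kappa)^{-4}$ and $\mathbb Et_j^2\le C\kappa^{-2}$.

The first term of (11) thus has second moment at most $C\mu_j^2e_j^2\le C(\lambda_j/\kappa)\mu_je_j^2$.

The second term has second moment at most $\lambda_j\mathbb E\|A_j^{-1}y'\|^2$. Split $e$ at coordinate $n$. For the first part, use $\|A_j^{-1}X_{-j}^\top\|^2=\|A_j^{-1}\|$. For the second part, use Cauchy–Schwarz, and for the noise, use independence. This yields

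$$
\mathbb E\|A_j^{-1}y'\|^2\le\frac C{n\kappa}\sum_{l\le n}e_l^2+\frac C{n\kappa^2}\Big(\sum_{l>n}\lambda_le_l^2+\sigma^2\Big),
$$

which proves the variance bound.

The second term of (11) is odd in $z_j$, so $q_j=\mathbb E[\lambda_j/(\lambda_j+1/t_j)]$. Let $\tilde z$ be the projection of $z_j$ onto the orthogonal complement of $\{z_l:l\le n/2,\ l\ne j\}$. Then $t_j\ge\|\tilde z\|^4/(\tilde z^\top A_j\tilde z)$, and so

$$
\mathbb E[1/t_j]\le\mathbb E\|\tilde z\|^{-2}\sum_{l>n/2}\lambda_l\le C\kappa .
$$

Jensen's inequality gives $q_j\ge c\mu_j$. ∎

### C.3 Upper Bound for Standard FedAvg

Let $v=\sigma^2+\tau^2\kappa$ and $\Phi=\Phi(v)$, and choose $\eta=\kappa/(\Phi T)$. Since $T\ge(mn)^{C_0}$ and $(mn)^{-a}\le v\le2$, the ratio $\eta/\kappa$ is below any required small constant, and

$$
n/\kappa^2\le\Phi^{-1/a}. \tag{12}
$$

Let $\Delta_t=w^*-\hat w_t$. Because $\sum_i\gamma_{(i),t}=0$, we have $\Delta_t=(I-\eta Q)\Delta_{t-1}-\eta\zeta_t$ with martingale differences $\zeta_t$. Define

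$$
E_{t,j}=\kappa\mu_j\Big(\mathbb E\Delta_{t-1,j}^2+\frac1m\sum_i\gamma_{(i),t,j}^2\Big),\qquad E_t=\sum_jE_{t,j}.
$$

Then $E_t\le C\kappa\,\mathbb E[\Delta_{t-1}^\top Q\Delta_{t-1}]+\kappa\tau^2$, and Lemma 5 gives

$$
\mathbb E\zeta_{t,j}^2\le\frac{C\lambda_j}{m\kappa^2}\Big[\frac{\sigma^2+E_t}n+E_{t,j}\Big]. \tag{13}
$$

Sum (13) over $j$. As $\eta/\kappa$ is small,

$$
\mathbb E\|\Delta_t\|^2\le\mathbb E\|\Delta_{t-1}\|^2-\frac\eta2\,\mathbb E[\Delta_{t-1}^\top Q\Delta_{t-1}]+\frac{C\eta^2v}{\kappa^2}.
$$

Telescoping, and using $\Phi\le v$, we get

$$
\frac1T\sum_tE_t\le C(\Phi+v)\le Cv. \tag{14}
$$

Unrolling the recursion writes coordinate $j$ of the output error as $B_jw_j^*-\sum_tc_{j,t}\zeta_{t,j}$, with deterministic coefficients. The risk therefore equals

$$
\sum_j\lambda_j\Big(B_j^2w_j^{*2}+\sum_tc_{j,t}^2\,\mathbb E\zeta_{t,j}^2\Big). \tag{15}
$$

The coefficients satisfy $B_j^2\le e^{-\eta Tq_j}$ and $0\le c_{j,t}\le\min\{\eta,2/(Tq_j)\}$.

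For the bias, $\lambda_jB_j^2\le\lambda_j\exp(-c\min\{\lambda_j,\kappa\}/\Phi)\le C\Phi$. When $\lambda_j>\kappa$, this uses $\kappa\ge\sqrt\Phi$, which follows from (12).

For the variance, $c_{j,t}\lambda_j/\kappa\le Cy_j/T$, where $y_j=\min\{\lambda_j/\Phi,\ \max\{1,\lambda_j/\kappa\}\}$. By (12), (13) and (14), the variance is at most

$$
\frac{Cv}N\Big(\sum_jy_j^2+n\max_jy_j^2\Big)\le\frac{Cv}N\Big(\Phi^{-1/a}+\frac n{\kappa^2}\Big)\le C\Phi .
$$

This completes the proof of Theorem 3 and gives the upper bound in Proposition 1. ∎

### C.4 Lower Bound in Proposition 1

By (7), we may assume that $\kappa\tau^2\ge\sigma^2$. Take $\omega\equiv1$ and $l=\lceil K^{1/a}\rceil$, so that $2^{-a}\kappa\le\lambda_l\le\kappa$. Let $\gamma_{(i),t}$ be $\pm\tau$ times the $l$-th basis vector, with each sign used by half of the clients.

At every local step, the average of $\mathbb E\|u_k\|^2$ over the clients is at least $\lambda_l(1-\alpha\lambda_l)^{2K}\tau^2\ge c\kappa\tau^2$. For Gaussian features, $\operatorname{Var}(g_j)\ge\|u\|^2/b$. Hence (10) gives

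$$
\mathbb E\zeta_{t,j}^2\ge\frac{c\lambda_jK^2\kappa\tau^2}{mn}\qquad\text{whenever }\lambda_j\le\kappa .
$$

For every $\eta$, the identity (15) holds, and its coefficients satisfy $q_j\sum_tc_{j,t}=1-B_j$. By Cauchy–Schwarz and $q_j\le K\lambda_j$, each such coordinate contributes at least

$$
B_j^2\lambda_jw_j^{*2}+(1-B_j)^2\,\frac{c\kappa\tau^2}N\ \ge\ c\min\Big\{\lambda_jw_j^{*2},\ \frac vN\Big\}.
$$

Let $d=\lceil\Phi^{-1/a}\rceil$. Choose $w_j^{*2}=1/d$ for $d<j\le2d$, and zero elsewhere. These coordinates have $\lambda_j\le\Phi\le\kappa$, and their contributions sum to at least $c\,\Phi$. ∎
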